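# The Key Rate for Perfect Secrecy in Lossless Compression with Encoder Side Information Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless compression over a public link is studied when a receiver and an eavesdropper hold side information, and the encoder sees one or both of these sequences. If the encoder knows the receiver's sequence, that sequence serves as a partly leaked key. The rate of additional key needed for perfect secrecy, meaning zero leakage rate, then lies between zero and the rate $\delta$ needed by privacy amplification followed by a one-time pad. It is shown that, for every $\epsilon\in(0,1)$, no algorithm can distinguish finite memoryless sources that need no additional key from sources that need at least $(1-\epsilon)\delta$. The alphabets are part of the input. The result holds even when the message and the key are independent uniform bit strings and the eavesdropper sees a randomly chosen linear function of the two. The optimal equivocation cannot be computed to within any fixed number of bits, so it has no computable single-letter formula. The same holds at the minimum compression rate if the encoder sees both sequences. In contrast, if the encoder sees only the eavesdropper's sequence, the compression-equivocation region is given in single-letter form.

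## I. Introduction

Suppose that a sensor (Alice) must report its readings $A^N$ without loss to an access point (Bob), over a link that an adversary (Eve) can read. Bob holds a sequence $B^N$, and Eve holds a sequence $E^N$. If Alice also knows $B^N$, she can use it both to shorten her message and to encrypt it. However, Eve's observation may depend jointly on the readings and on this shared sequence, as a side-channel measurement of the sensor would. Our goal is to find out how much secrecy the shared sequence provides, and how much fresh key must be added to make the secrecy perfect.

The problem goes back to Shannon's cipher system [1]. Prabhakaran and Ramchandran [2] found the minimum leakage when Alice sees only her own source, and showed by an example that knowing Bob's sequence can help her. Gündüz, Erkip and Poor [3] brought in the compression rate, and used two switches to model Alice's access to $B^N$ and $E^N$. For the three settings with a closed switch, they stated single-letter regions with the proof omitted [3, Theorem 4.1]; see also [4]. Lossy reconstruction and coded side information were later treated in [5], [6], and side channels that observe only the key in [7].

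The closest work is that of Chia and Kittichokechai [8]. They gave inner and outer bounds for an encoder that knows Bob's sequence, and solved the lossless case when $A-B-E$ form a Markov chain. Their scheme shows that additional key at rate $\delta=H(A|B)-H(B|A,E)$ always suffices for perfect secrecy, and that none is needed if $\delta\le0$. To our knowledge, the general lossless problem has remained open.

Algorithmic obstructions are known for network coding [9], quantum capacity [10], and relay and interference networks (see [11] and its references). The argument of [11] starts from MIP\*=RE [12]. Ours starts from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [13], [14]. Our model has one encoder, one noiseless link and no distortion measure, so the entire reduction must be carried by Eve's memoryless observation.

In this paper, we first characterize the region when Alice knows Eve's sequence, or a noisy version of it. The region contains a rate penalty that is missing from [3]. We then let Alice know Bob's sequence and prove our main result: it is undecidable whether a given finite source needs no additional key or needs at least $(1-\epsilon)\delta$. Thus the two elementary bounds on the key rate are, in the worst case, the best that can be computed. The result extends, at the minimum compression rate, to an encoder that knows both sequences. It follows that none of the three regions in [3, Theorem 4.1] is correct in general, and that two of them have no computable replacement.

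## II. System Model

The triples $(A_i,B_i,E_i)$ are independent and identically distributed over finite alphabets. Alice observes $A^N$. As in [3], she also observes $B^N$ if switch $S_B$ is closed, and $E^N$ if switch $S_E$ is closed. She may randomize privately, and she sends a message $J$ from a finite set $\mathcal J$. Bob estimates $A^N$ from $(J,B^N)$, while Eve sees $(J,E^N)$. A sequence of codes with $N\to\infty$ is *reliable* if Bob's block error probability tends to zero. Logarithms are binary, and $|X|$ denotes the length of a bit string $X$.

**Definition 2.1:** The pair $(R_A,\Delta)$ is *achievable* if some reliable sequence of codes satisfies
$$\limsup \tfrac1N\log|\mathcal J|\le R_A,\qquad \liminf \tfrac1N H(A^N|J,E^N)\ge\Delta .$$
The secrecy is *perfect* if $\Delta=H(A|E)$.

**Definition 2.2:** Let $S_B$ be closed and $S_E$ open. Suppose that Alice and Bob also share $\lfloor N\rho\rfloor$ uniform bits, independent of the source. The *key rate* $\rho^*$ is the infimum of the $\rho$ for which perfect secrecy is achievable at some $R_A$.

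No additional key is used unless it is mentioned. Put
$$\delta=H(A|B)-H(B|A,E).$$
Alice can compress $A^N$ to rate $H(A|B)$. By privacy amplification [15], she and Bob can also extract from $B^N$ a pad of rate $H(B|A,E)$ that is nearly independent of $(A^N,E^N)$. Hence [8]
$$0\le\rho^*\le[\delta]^+ . \tag{1}$$

**Definition 2.3:** A source is a *linear cipher source* if

- $A$ and $B$ are independent uniform bit strings;
- $E$ consists of a state and a binary linear function of $(A,B)$ selected by that state, where the state is independent of $(A,B)$ and has a rational distribution on a finite set;
- $I(A;E)=0$.

This is Shannon's cipher system with a side channel that, on its own, says nothing about the message. For such a source,
$$\delta=H(A)-H(B)+I(A,B;E). \tag{2}$$

## III. Eve's Side Information Available to Alice

We treat a slightly more general case, in which Alice observes $A^N$ and a further component $Z^N$ of the memoryless source. Closing $S_E$ alone corresponds to $Z=E$.

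**Theorem 3.1:** Suppose that $Z-(A,E)-B$ form a Markov chain. Then $(R_A,\Delta)$ is achievable if and only if
$$R_A\ge H(A|B)+I(U;Z|A,B), \tag{3}$$
$$\Delta\le I(A;B|U)-I(A;E|U) \tag{4}$$
for some $U$ with $U-(A,Z)-(B,E)$ and $|\mathcal U|\le|\mathcal A||\mathcal Z|+1$.

*Proof:* See Appendix A. ∎

A constant $Z$ gives the known region for open switches [2], [3]. For $Z=E$, the last term of (3) is absent from [3, Theorem 4.1].

The erasure example of [2], [3] shows that this term is needed. Let $A$ be a fair bit, and let $B$ and $E$ be independent erasures of $A$ with probabilities $p_B,p_E\in(0,1)$. Here $(U,E)$ is independent of $B$ given $A$. At $R_A=H(A|B)$, (3) therefore forces $I(U;E|A)=0$, so that $U-A-(B,E)$. The best equivocation at this rate is then the one for open switches, $[p_E-p_B]^+$. The larger value $p_E(1-p_B)$ given in [3] is attained by $U=E$, and it requires a higher rate.

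## IV. Bob's Side Information Available to Alice

Now let $S_B$ be closed and $S_E$ open.

**Theorem 4.1:** There is an algorithm that takes a Turing machine $\mathcal M$ and a rational $\epsilon\in(0,1)$, and outputs a linear cipher source with $\delta>0$ and the following properties.

(a) If $\mathcal M$ halts, then $\rho^*=0$. Moreover, for all multiples $N$ of some integer, there are binary matrices $G_N$ such that, with $J=A^N+G_NB^N$, the leakage $I(A^N;J,E^N)$ tends to zero exponentially.

(b) If $\mathcal M$ does not halt, then $\rho^*\ge(1-\epsilon)\delta$. Moreover, every reliable sequence of codes with $\rho\le(1-\epsilon)\delta$, at any compression rate, satisfies
$$\liminf \tfrac1N I(A^N;J,E^N)\ge 1/\epsilon .$$

*Proof:* See Appendices B–E. ∎

The idea is as follows. Alice saves key if she publishes something that is more correlated with Eve's observation than with Bob's, provided that it reveals nothing about the message.

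Suppose that each symbol contains a part $K$ of the key and two further strings $R$ and $T$. Eve sometimes sees $R$ and $T+hK$, where $h$ is a random matrix that Alice does not know. Alice pairs two symbols and publishes
$$K_1+R_2,\qquad K_2+R_1,\qquad T_1+T_2 .$$
These sums are independent of the key. If Eve sees both symbols, she already knows a linear combination of the sums, and Alice saves key. If Eve misses one symbol, the mask $T$ keeps its string $R$ hidden.

We give each symbol several such connections, together with a smaller saving for closing prescribed triangles. The converse shows that any secure code with nearly the full saving must arrange the symbols in a graph that nearly obeys these local rules. Whether such graphs exist is undecidable. Finally, we hash Eve's observation so that all savings below a threshold disappear. This widens the gap to almost the whole interval (1).

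**Corollary 4.2:** The following hold already for linear cipher sources with $\delta>0$.

1. For $c<1/2$, no algorithm estimates $\rho^*$ to within $c\delta$. The estimate $\delta/2$ attains $c=1/2$.
2. No algorithm estimates the optimal equivocation to within a fixed number of bits, either at $R_A=H(A|B)$ or at unlimited rate.
3. Let $\epsilon\in(0,1)$. Any algorithm that enumerates valid rational lower bounds on $\rho^*$ produces no positive bound for some source with $\rho^*\ge(1-\epsilon)\delta$.
4. Let $\epsilon\in(0,1)$. Any computable upper bound on $\rho^*$ is at least $(1-\epsilon)\delta$ for some source with $\rho^*=0$.

*Proof:* Apply Theorem 4.1 with a sufficiently small parameter. If 1), 2) or 4) failed, we could decide whether $\mathcal M$ halts. If 3) failed, we could enumerate the machines that do not halt. ∎

A maximum of information quantities over auxiliary channels with computable alphabet bounds can be evaluated to any precision. Hence no such expression, with one letter or with any fixed number of letters, gives the key rate or the equivocation for all sources. In particular, the bounds of [8] cannot meet in general, even for lossless reconstruction.

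**Corollary 4.3:** Theorem 4.1 remains true with both switches closed, provided that the compression rate is restricted to $R_A=H(A|B)$.

*Proof:* See Appendix E. ∎

The expressions in [3, Theorem 4.1] are computable, by the support lemma. They therefore fail for some sources in both settings with $S_B$ closed.

Some restriction on the rate is necessary in Corollary 4.3. With both switches closed and unlimited rate, Alice can announce $E^N$ and then use the scheme behind (1). This attains the equivocation $\min\{H(A|E),H(B|E)\}$, which is optimal by Fano's inequality.

## V. Conclusion

The two kinds of encoder side information behave very differently. Knowledge of Eve's sequence leads to a single-letter region. Knowledge of Bob's sequence makes perfect secrecy undecidable, with a gap that covers almost the whole range (1) of possible key rates.

Our alphabets grow with the machine and with $1/\epsilon$. We do not exhibit one fixed source whose key rate is a noncomputable number. Also, $\delta$ is a small fraction of $H(A)$ in our construction. Whether the ratio $\Delta/H(A|E)$ is hard to approximate to within some absolute constant is not settled here.

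## Appendix A: Proof of Theorem 3.1

*Achievability:* Let $X=(A,Z)$. We suppress arbitrarily small rate margins. Alice covers $X^N$ with a codebook of rate $I(U;X)$, obtaining an index $M$. She sends a bin index of $M$ at rate $I(U;X|B)$ and a bin index of $A^N$ at rate $H(A|U,B)$. Bob decodes the two in turn. The total rate is the right side of (3).

The chosen codeword is jointly typical with $(X^N,E^N)$ with high probability. Counting conditionally typical sequences therefore gives
$$\begin{aligned}
H(A^N|M,E^N)&=H(X^N,E^N|M)-H(E^N|M)-H(X^N|M,A^N,E^N)\\
&\ge N[H(X,E)-I(U;X)-H(E|U)-H(X|U,A,E)]\\
&=NH(A|U,E).
\end{aligned}$$
The second bin index lowers this by at most $NH(A|U,B)$. The difference $H(A|U,E)-H(A|U,B)$ equals the right side of (4).

*Converse:* If $U-(A,Z)-(B,E)$, the hypothesis gives $I(U;B|A,E)=0$. Expanding $I(U;A,B,E)$ in two ways yields
$$\begin{aligned}
H(A|U,E)-H(A|U,B)={}&H(A|E)-H(A|B)\\
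&+I(U;E)-I(U;B)-I(U;E|A,B).
\end{aligned}\tag{5}$$
The same identity holds for $J$ and the $N$-letter sequences.

Put $U_i=(J,E^{i-1},B_{i+1}^N)$, so that $U_i-(A_i,Z_i)-(B_i,E_i)$. The Csiszár sum identity [16], the chain rule and the independence of the letters give
$$\begin{aligned}
I(J;E^N)-I(J;B^N)&=\textstyle\sum_i[I(U_i;E_i)-I(U_i;B_i)],\\
I(J;E^N|A^N,B^N)&\ge\textstyle\sum_iI(U_i;E_i|A_i,B_i),\\
I(J;Z^N,E^N|A^N,B^N)&\ge\textstyle\sum_iI(U_i;Z_i|A_i,B_i).
\end{aligned}$$
By Fano's inequality, $H(A^N|J,B^N)=o(N)$. The first two lines and (5) then bound the equivocation by $\sum_i[H(A_i|U_i,E_i)-H(A_i|U_i,B_i)]+o(N)$. The third line bounds the rate, because
$$H(J)\ge I(J;A^N|B^N)+I(J;Z^N,E^N|A^N,B^N).$$
Absorb a uniform time index into $U$. The support lemma gives the alphabet bound, and compactness gives (3) and (4). ∎

## Appendix B: An Undecidable Problem on Graphs

We use the following result. It is the undecidability of subgroup tests [13, Theorems 7.3 and 7.4], [14, Theorem 1.1], with the challenges of the test merged into their conjunction.

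**Theorem B.1 ([13], [14]):** From $\mathcal M$ one can compute a finitely generated free group, a finite subset $\mathcal K$ of it, a family $\mathcal D$ of subsets of $\mathcal K$, and a rational $\gamma_0>0$ with the following property. In an action of the group on a nonempty finite set, call a point $x$ *accepted* if $\{w\in\mathcal K:wx=x\}\in\mathcal D$. If $\mathcal M$ halts, some such action has all points accepted. Otherwise, in every such action, at least a fraction $\gamma_0$ of the points are not accepted.

A *star* $\tau$ consists of a *name* $a_\tau$, a nonempty set $P_\tau$ of other names, called *ports*, and a set $F_\tau$ of unordered pairs of ports, called *faces*.

Consider a nonempty finite graph whose vertices are labeled by stars. Each vertex carries the name of its star. A vertex labeled $\tau$ is *satisfied* if its neighbors have distinct names, these names form $P_\tau$, and the two neighbors named by each face are adjacent. The graph is *exact* if all vertices are satisfied and every triangle is a face at each of its three vertices.

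**Lemma B.2:** From $\mathcal M$ one can compute a nonempty finite list $\mathcal T$ of stars and a rational $\gamma>0$ with the following property, where $d=\max_\tau|P_\tau|$. If $\mathcal M$ halts, there is an exact graph labeled by $\mathcal T$. Otherwise, every graph labeled by $\mathcal T$ with degrees at most $d$ has at least a fraction $\gamma$ of unsatisfied vertices.

*Proof:* Add one generator that does not occur in $\mathcal K$. Let $\mathcal W$ be a ball of positive radius about the identity that contains $\mathcal K$. A name is a map $\nu$ from $\mathcal W$ to a set of $|\mathcal W|^2$ colors, and its *color* is $\nu(1)$. List all stars, with name $\nu$ and ports $P$, that obey these rules:

1. $\{w\in\mathcal K:\nu(w)=\nu(1)\}\in\mathcal D$.
2. The members of $\{\nu\}\cup P$ have distinct colors, and these colors form the range of $\nu$. Write $\nu^w$ for the member of color $\nu(w)$.
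3. If $s$ is a generator or its inverse and $w,sw\in\mathcal W$, then $\nu^w(s)=\nu(sw)$. If also $\nu^w$ and $\nu^{sw}$ are distinct ports, they form a face.

To keep the list nonempty, add one star on two new names. It can never be satisfied.

Suppose that $\mathcal M$ halts. Take two copies of an action with all points accepted, and let the new generator exchange them. Color the points greedily so that every set $\mathcal Wx$ has distinct colors. Join $x$ to the other points of $\mathcal Wx$, name it by $w\mapsto\operatorname{color}(wx)$, and take all adjacent pairs of its neighbors as faces. Rules 1–3 hold, and the graph is exact.

Conversely, take a labeled graph with degrees at most $d$. For a satisfied vertex $x$ named $\nu$, let $f_w(x)$ be the unique vertex of color $\nu(w)$ in its closed neighborhood. Suppose that $x$ and $y=f_w(x)$ are satisfied and that $sw\in\mathcal W$. By rule 3, $f_{sw}(x)$ lies in the closed neighborhood of $y$ and has the color of $f_s(y)$. Hence
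$$f_s(f_w(x))=f_{sw}(x).$$
In particular, $f_s$ and $f_{s^{-1}}$ are mutually inverse on pairs of satisfied vertices. For each generator, extend this partial bijection to a permutation.

If the closed neighborhood of $x$ is satisfied, induction on word length gives $wx=f_w(x)$ for all $w\in\mathcal W$. Such an $x$ is accepted, by rule 1. We may therefore take $\gamma=\gamma_0/(d+1)$. ∎

## Appendix C: The Source and the Proof of Theorem 4.1(a)

*Weights:* Number the ordered pairs of names $1,\dots,j_0$, and give pair $j$ the weight $(d+1)^{j_0+1}+(d+1)^j$. Write $w(a,b)$ for the weight of $(a,b)$.

A sum of at most $d$ weights has no other representation as a sum of weights. Indeed, its size determines the number of terms, and its digits in base $d+1$ then determine the terms. Put
$$k_\tau=\sum_{b\in P_\tau}w(a_\tau,b),\qquad r_\tau=\sum_{b\in P_\tau}w(b,a_\tau).$$

*Panels:* The integers $\mu$ and $m>d+3$ are chosen in Lemma C.1. Let $\lambda=m^2$ and $Q=3^\lambda m^4$. Let $\Gamma$ be a grid of side $\lambda$ that has $Q$ coordinate axes for each name. An *$a$-line* is a line parallel to one of the axes of the name $a$. Every point lies on $Q$ such lines, which are otherwise disjoint. An $a$-line and a $b$-line meet in at most one point if $a\ne b$.

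A *panel* of type $\tau$, with $a=a_\tau$, has one *cell* for each point of $\Gamma$. Each cell $c$ inherits the star $\tau$, and we write $P_c,F_c,k_c,r_c$ accordingly. The *contents* of the panel are the following bit strings:

- for each cell $c$ and port $b$, strings $K_{cb}$, $R_{cb}$ and $T_{cb}$ of lengths $m\,w(a,b)$, $m\,w(b,a)$ and $\mu$;
- for each cell $c$ and face $f$, a bit $T_{cf}$;
- one string $V$ of length $(\lambda-d)mr_\tau$.

Dropping a subscript, or replacing it by a set, denotes concatenation. Regard $R_c$ as an element of the field with $2^{mr_\tau}$ elements. Fix a $(\lambda-d)\times\lambda$ Vandermonde matrix $\varphi$ over this field, so that any $\lambda-d$ of its columns are independent.

The *state* of the panel consists of independent uniform choices of

- binary matrices $h_{cb}$ and $h_{cf}$;
- a mode for each cell, which is *probed*, *glimpsed* or *hidden*;
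- an $a$-line $L$.

Let $Y_c$ consist of the strings
$$Y_{cb}=T_{cb}+h_{cb}K_{cb},\qquad Y_{cf}=T_{cf}+h_{cf}(K_{cb},K_{cb'})\quad(f=\{b,b'\}).$$
The *view* $\hat E$ of the panel contains $(R_c,Y_c)$ for each probed cell and $R_c$ for each glimpsed cell. If all cells of $L$ are hidden, we call $L$ and its cells *audited*. In that case the view also contains $K_L$ and the *cryptogram* $V+\varphi R_L$.

Let $\Sigma$ denote the states of all panels under consideration. For a bit string $X'$ and any $X''$, define the *deficiency*
$$\operatorname{def}(X'|X'')=\mathbb E|X'|-H(X'|X'',\Sigma).$$
It is nonnegative, obeys the chain rule, and increases with further conditioning.

**Lemma C.1:** From $(\mathcal T,\gamma)$ one can compute $\mu$, $m$ and positive rationals $\eta,C_0,C$ such that the numbers
$$g_\tau=\frac{\mu|P_\tau|}{18}+\frac{|F_\tau|}{81}+C_0(r_\tau-k_\tau)-\eta \tag{6}$$
lie in $(0,m/3]$, and such that the following holds if $\mathcal M$ does not halt. For every finite family of panels with independent states, and every joint distribution of their contents that is independent of the states,
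$$\operatorname{def}(\hat E)\le\sum_cg_c+\operatorname{def}(K)+C\operatorname{def}(V|\hat E). \tag{7}$$
Here $\hat E$, $K$ and $V$ refer to the whole family, and the sum runs over all its cells.

The proof is in Appendix D.

*The source:* One source symbol has, for each $\tau\in\mathcal T$, a *block* of $q$ panels of type $\tau$. The integer $q$ is fixed in Appendix E, in such a way that each $\Theta_\tau=q|\Gamma|g_\tau$ is an integer. Let
$$A=(V,A',A''),\qquad B=(K,B',B'')$$
be independent and uniform, and define the remaining contents by $(R,T)=A'+B'$. The contents are then uniform and independent of $(A',A'')$, and $(R,T)$ is independent of $B$.

Suppose that the views in the block of type $\tau$ have total length $\ell$. They are multiplied by a uniformly chosen binary matrix of full row rank with $[\ell-\Theta_\tau]^+$ rows. Eve's symbol $E$ consists of all the states, these matrices and these *hashed views*.

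Given the states, the views are uniform. They are also independent of $V$, because audited cells are hidden. Hence this is a linear cipher source. The strings $A''$ and $B''$ do not enter $E$. By (2), we can choose their lengths so that
$$q|\Gamma|\eta-2\le\delta\le q|\Gamma|\eta-1. \tag{8}$$

*The public sums:* Suppose that $\mathcal M$ halts, and take an exact graph on the vertices $1,\dots,n$. In symbol $v$, use only the block whose type is the label of $v$. For each panel index and each grid point, the corresponding cells of the $n$ used blocks form a copy of the graph.

Let $W$ consist of the following sums in all these copies. For an edge between cells $c$ and $c'$, named $a$ and $b$, take
$$K_{cb}+R_{c'a},\qquad K_{c'a}+R_{cb},\qquad T_{cb}+T_{c'a}.$$
For a triangle, take the sum of its three bits $T_{cf}$. Different bits of $W$ involve disjoint nonempty sets of bits of $(R,T)$. Hence $W$ is uniform and independent of $B^n$.

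*The sums reveal nothing:* We claim that
$$I(A^n;W,E^n)=0. \tag{9}$$
It suffices to show that $V$ is independent of the views, for fixed states and fixed $W$. Under this conditioning, $R$, $V$, $T$ and the strings $K$ of unused cells are independent. All are uniform, except that $T$ is uniform subject to its prescribed sums.

Let $\mathcal H$ be the set of hidden cells that have no audited neighbor. The revealed strings $R_c$ and $K_L$ do not involve $R_{\mathcal H}$. Consider the strings $Y$ belonging to one edge or triangle. If all its cells are probed, they do not involve $R_{\mathcal H}$. Otherwise the revealed ones have independent uniform masks, as do those of unused cells. Hence the views without the cryptograms are independent of $(R_{\mathcal H},V)$, even given the rest of $R$.

A panel has at most $d$ neighboring panels, all with names different from its own. Each has at most one audited line. Thus an audited line has at least $\lambda-d$ cells in $\mathcal H$. The strings $\varphi R_L$ are therefore independent uniform pads, which proves (9).

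*The saving:* Given $W$ and the states, the views obey $\mu$ linear equations for each edge whose two cells are probed, and one for each triangle whose three cells are probed. These equations involve disjoint bits of $Y$, so they are independent.

In an exact graph, $\sum_v(r_v-k_v)=0$. The expected number of equations is therefore
$$q|\Gamma|\sum_v\Big(\frac{\mu|P_v|}{18}+\frac{|F_v|}{81}\Big)=\sum_v\Theta_v+nq|\Gamma|\eta .$$
Hashing removes at most $\Theta_v$ bits from used block $v$. By (8),
$$I(W;E^n)\ge nq|\Gamma|\eta>n\delta . \tag{10}$$

*The cipher:* Write $W=M_1A^n+M_2B^n$. The matrix $M_1$ has full row rank, since $W$ is uniform given $B^n$. Complete it to an invertible matrix with $s=nH(A)-|W|$ further rows $M_3$. By (9), (2) and (10),
$$\begin{aligned}
H(B^n|A^n,W,E^n)&=H(A^n,B^n|W,E^n)-nH(A)\\
&=s-n\delta+I(W;E^n)>s .
\end{aligned}\tag{11}$$
Take $N=kn$. Alice sends the $k$ values of $W$. She also sends the $k$ values of $M_3A^n$, padded by $GB^N$, where $G$ has $ks$ rows. Bob decodes without error. The message is an invertible linear image of $A^N+G_NB^N$ for some $G_N$.

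By (9), the leakage is at most $ks-H(GB^N|A^N,W^k,E^N)$. Under this conditioning, $B^N$ is uniform on an affine space. Its dimension is a sum of $k$ independent bounded variables, each with mean (11). For some $\kappa>0$, this dimension exceeds $k(s+\kappa)$ except with exponentially small probability.

A uniformly random $G$ maps such a space onto all $ks$-bit strings except with probability at most $2^{-k\kappa}$. Hence some $G$ gives exponentially small leakage. ∎

## Appendix D: Proof of Lemma C.1

For $0<t\le1/3$, a *$t$-pair* is a pair of disjoint random sets $(S,S')$. Each element independently falls in $S$ with probability $t$, in $S'$ with probability $t$, and otherwise in neither.

The next lemma is a form of the stability of intersecting families. Its proof follows the spectral method of [17], with a splitting argument for the Friedgut–Kalai–Naor theorem [18] in the spirit of [19].

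**Lemma D.1:** Let $f$ be a $\{0,1\}$-valued function on the subsets of a nonempty finite set. Put $\alpha=\mathbb Ef(S)$ and $\beta=\mathbb Ef(S)f(S')$. Then $\alpha\le t+\sqrt\beta$. If $t\ge t_0>0$, there is an element $j$ with
$$\Pr\{f(S)\ne1[j\in S]\}=O\big([t-\alpha]^++\beta\big),$$
where the constant depends only, and computably, on $t_0$.

*Proof:* Let $\omega_i$ be the squared Fourier weight of $f$ at degree $i$ under the law of $S$. Put $\omega=\sum_{i\ge2}\omega_i$ and $s=t/(1-t)$. The indicators of $j\in S$ and $j\in S'$ have correlation $-s$, so
$$\beta=\sum_i(-s)^i\omega_i\ge\frac{\alpha(\alpha-t)}{1-t}+(s-s^3)\omega .$$
This gives the first claim. It also shows that $\omega$ and $|\alpha-t|$ are $O(z)$, where $z=[t-\alpha]^++\beta$. We may assume that $z$ is small, and hence that $\omega_1\ge t/2$.

Split the coordinates into two sets. Let $u$ and $v$ be the conditional means of $f-\alpha$ given each set, and put $g=\alpha+u+v$. Then $\|f-g\|_2^2\le\omega$. Also $|g^2-g|=|g-f|\,|g+f-1|\le2|g-f|$. Therefore
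$$2\|u\|_2^2\|v\|_2^2=\mathbb E[(g^2-g)uv]\le2\sqrt\omega\,\|u\|_2\|v\|_2 .$$
Thus the degree-one weights of the two sets have product at most $\omega$.

Order the coordinates, and let $j$ be a median for the degree-one weight. The weights before and after $j$ are each at most $2\omega/\omega_1$. So $f$ is within $O(z)$, in squared norm, of a function of $1[j\in S]$. After rounding, this function is Boolean and has mean $t+O(z)$. Of the four possibilities, only $1[j\in S]$ has such a mean. ∎

We turn to (7). Let $n$ be the number of cells, $X$ the contents, and $h$ the collection of all matrices $h_{cb},h_{cf}$. Put
$$O_c=(R_c,Y_c),\qquad y=d\mu+d^2,\qquad \bar r=\max_\tau r_\tau,\qquad \chi=\frac1n\sum_c(r_c-k_c).$$
Note that $|Y_c|\le y$.

We choose $\eta$, $t_0$, $\mu$, $m$ and $C$, in this order. In this appendix, $o(1)$ denotes a quantity that tends to zero at a computable rate as $m\to\infty$, with the earlier parameters fixed. It is uniform in the family, in the distribution of $X$, and in $t$ over the stated range.

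*Step 1: Audits.* Let $\ell_0=m/(3^\lambda|\Gamma|)$, and let $C\ell_0$ be the largest possible length of the view of a panel. If $\operatorname{def}(V|\hat E)>\ell_0n$, then (7) is immediate. We assume otherwise.

The probed and the glimpsed cells form a $1/3$-pair $(S,S')$. Put
$$\theta_c=\operatorname{def}(R_c|K_c,O_{S\setminus c},R_{S'\setminus c}).$$
Consider a state in which a panel of type $\tau$ audits $L$. Its cryptogram and $R_L$ determine its string $V$. In that state, the entropy of this $V$ given $\hat E$ is therefore at most $\sum_{c\in L}H(R_c|K_c,O_S,R_{S'})$. A panel is audited with probability $3^{-\lambda}$. Summing over the panels gives
$$\operatorname{def}(V|\hat E)\ge\frac{\lambda}{3^\lambda|\Gamma|}\sum_c\Big(\theta'_c-\frac{dmr_c}{\lambda}\Big).$$
Here $\theta'_c$ is defined like $\theta_c$, except that one of the $Q$ lines through $c$, chosen uniformly, is forced to be hidden.

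The modes of the other cells then have a density, relative to their usual law, that is an average of $Q$ independent variables of mean one and variance at most $3^\lambda$. Hence $|\theta_c-\theta_c'|\le mr_c\sqrt{3^\lambda/Q}=r_c/m$. It follows that
$$\frac1n\sum_c\theta_c\le\frac{1+(d+1)\bar r}{m}=o(1).$$

Any $t$-pair can be obtained by thinning a $1/3$-pair. By monotonicity and the chain rule, every $t$-pair therefore satisfies
$$\operatorname{def}(R_c|K_c,O_{S\setminus c})\le\theta_c,\qquad \operatorname{def}(R_{S'}|O_S)\le\sum_c\theta_c . \tag{12}$$

An audit shows $O(m^3)$ bits, while a panel has at least $m^4$ cells. For $t=1/3$ we thus have
$$\operatorname{def}(\hat E)\le\operatorname{def}(O_S)+o(1)n\le(y+o(1))n. \tag{13}$$
So (7) holds for large $m$ if $\operatorname{def}(K)>(y+1)n$. From now on we assume that
$$\operatorname{def}(K)\le(y+1)n. \tag{14}$$

*Step 2: The contribution of one cell.* For each fixed set $S$, define the following functions of $(X,h)$. The probability mass functions are evaluated at the realized values.
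$$\begin{aligned}
\Phi(S)&=|O_S|+\log p(O_S|h),\\
D_{cb}(S)&=1\big[p(K_{cb}|O_{S\setminus c},h)\ge2^{-\sqrt m}\big],\\
\psi_c(S)&=\mu\sum_{b\in P_c}D_{cb}(S)+\sum_{\{b,b'\}\in F_c}D_{cb}(S)D_{cb'}(S).
\end{aligned}$$
If $D_{cb}(S)=1$, then $K_{cb}$ lies in a list of size at most $2^{\sqrt m}$ that is determined by $(O_S,h)$. For any set function $f$, write $\partial_cf(S)=f(S\cup c)-f(S\setminus c)$.

Let $(S,S')$ now be a $t$-pair, independent of $(X,h)$. Put
$$\zeta=\frac1n\sum_c\Pr\{|\partial_c\Phi(S)-\psi_c(S)|\ge1/8\}.$$
We claim that, with $c_0=10^{-4}$,
$$\frac1n\sum_c\mathbb E\,\partial_c\Phi(S)\le\frac1n\sum_c\mathbb E\,\psi_c(S)-c_0\zeta+o(1). \tag{15}$$

Fix $c$, and let $h_c$ denote its matrices. Let $U$ consist of $S\setminus c$, $O_{S\setminus c}$ and the other matrices. Then $h_c$ is independent of $(U,X)$. Let $D=(D_{cb}(S))_b$. Let $Y'$ be the part of $Y_c$ that involves a port with $D_{cb}=0$, so that $|Y'|=|Y_c|-\psi_c$. We have $\partial_c\Phi-\psi_c=\imath_1+\imath_2-\imath_3$, where
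$$\begin{aligned}
\imath_1&=|R_c|+\log p(R_c|U),\\
\imath_2&=|Y'|+\log p(Y'|U,R_c,D,h_c),\\
\imath_3&=\log\frac{p(Y'|U,R_c,D,h_c)}{p(Y_c|U,R_c,h_c)} .
\end{aligned}$$
Each satisfies $\mathbb E2^{-\imath_j}\le1$. For $\imath_3$, this holds because the numerator is at least $p(Y_c|U,R_c,D,h_c)$.

The function $z+(2^{-z}-1)\log e$ is nonnegative, and it is at least $c_0$ for $|z|\ge1/24$. Hence $\mathbb E\imath_j\ge c_0\Pr\{|\imath_j|\ge1/24\}$. Adding the three inequalities gives
$$c_0\Pr\{|\partial_c\Phi-\psi_c|\ge1/8\}\le\mathbb E[\psi_c-\partial_c\Phi]+2\mathbb E[\imath_1+\imath_2].$$
By (12), $\mathbb E\imath_1\le\theta_c$.

It remains to bound $\mathbb E\imath_2$. Take two values of $(K_c,T_c)$ whose strings $K_{cb}$ differ at every port with $D_{cb}=0$. Over the choice of $h_c$, they give the same $Y'$ with probability $2^{-|Y'|}$. Therefore
$$\mathbb E[2^{\imath_2}|U,X]\le1+2^y\sum_{b:D_{cb}=0}p(K_{cb}|U,R_c,D). \tag{16}$$
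The variable $\log[p(K_{cb}|U,R_c,D)/p(K_{cb}|U)]$ has mean $I(K_{cb};R_c,D|U)\le\theta_c+d$. Its negative part has mean at most one. It therefore exceeds $\sqrt m/2$ with probability at most $2(\theta_c+d+1)/\sqrt m$.

If this happens for some $b$, we use $\imath_2\le y$. Otherwise each term of the sum in (16) is at most $2^{-\sqrt m/2}$, and we use Jensen's inequality. Thus
$$\mathbb E\imath_2\le\log\big(1+d2^{y-\sqrt m/2}\big)+\frac{2dy(\theta_c+d+1)}{\sqrt m}.$$
Averaging over $c$ proves (15).

*Step 3: Disjoint sets rarely list the same key.* Let $\mathcal I$ be the set of pairs $(c,b)$ with $D_{cb}(S)=D_{cb}(S')=1$, and put $\Xi=(\mathcal I,K_{\mathcal I})$. Condition all entropies on $(h,S,S')$. Then
$$H(\Xi)\le I(O_S;O_{S'})+H(\Xi|O_S)+H(\Xi|O_{S'}).$$
The first term is at most $\sum_c\theta_c+yn$, by (12). Each of the others is at most $dn(\sqrt m+1)$. On the other hand, $H(K)\le H(\Xi)+|K|-m\mathbb E|\mathcal I|$. With (14), this gives
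$$\mathbb E|\mathcal I|=o(1)n. \tag{17}$$

*Step 4: Each port points to one cell.* For each value of $(X,h)$, apply Lemma D.1 to the function $D_{cb}$, whose mean we call $\alpha_{cb}$. By (17) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_{c,b}\mathbb E[\alpha_{cb}-t]^+=o(1)\qquad(0<t\le1/3). \tag{18}$$
Now let $t\ge t_0$. The lemma provides a cell $\pi(c,b)$, depending on $(X,h)$ and $t$, to which we say that the port *points*. Put
$$\xi=\frac1n\sum_{c,b}\mathbb E[t-\alpha_{cb}]^+,\qquad
\varepsilon=\frac1n\sum_{c,b}\Pr\{D_{cb}(S)\ne1[\pi(c,b)\in S]\}.$$
With a constant depending only on $t_0$, the lemma and (17) give
$$\varepsilon\le O(\xi)+o(1). \tag{19}$$

*Step 5: Ports point to the right names.* Give the port $(c,b)$ the weight $w(a_c,b)$. Let $u_c$ be the total weight of the ports that point to $c$, and put
$$\sigma=\frac1n\,\mathbb E\sum_c|u_c-r_c|.$$
Note that $\sum_c(r_c-u_c)=n\chi$.

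Let $\mathcal O=\{c:u_c>r_c\}$ and $S''=(S\setminus\mathcal O)\cup(S'\cap\mathcal O)$. Given $(X,h)$, the set $S''$ has the same law as $S$. A cell lies in $S\cup S''$ with probability $2t$ if it is in $\mathcal O$, and with probability $t$ otherwise.

Describe $K$ to a decoder that knows $(h,S,S')$, as follows. Send $\mathcal O$ and $O_{S\cup S''}$. For each port, send the flags $D_{cb}(S)$ and $D_{cb}(S'')$. If either flag is one, send the position of $K_{cb}$ in the corresponding list. Otherwise send $K_{cb}$ itself. The expected length is at most
$$|K|+m\,\mathbb E\sum_{c\in S\cup S''}(r_c-u_c)+2m\bar w\varepsilon n+o(1)mn,$$
where $\bar w$ is the largest weight. By (14), it is at least $|K|-(y+1)n$. Hence
$$\frac1n\mathbb E\sum_c[u_c-r_c]^+\le\chi+\frac{2\bar w\varepsilon}{t_0}+o(1),$$
and so, for either sign of $\chi$,
$$\sigma\le3\chi+\frac{4\bar w\varepsilon}{t_0}+o(1). \tag{20}$$

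Call $c$ *balanced* if $u_c=r_c$. By the uniqueness of sums of weights, a port $b$ that points to a balanced cell points to a cell named $b$. The expected number of ports that point to unbalanced cells is at most $(\bar r+1)\sigma n$.

If both ports of a face point to balanced cells, those cells are distinct. They then both lie in $S$ with probability $t^2$. Each port belongs to at most $d$ faces. Put
$$\Psi(t)=\frac1n\sum_c\big(\mu|P_c|t+|F_c|t^2\big).$$
Using (18), we obtain
$$\frac1n\sum_c\mathbb E\psi_c(S)\le\Psi(t)-\mu\xi+d\varepsilon+d(\bar r+1)\sigma+o(1). \tag{21}$$

*Step 6: The pointers form a graph.* We show that, for $1/6\le t\le1/3$,
$$\gamma\le C_2(\varepsilon+\sigma+\zeta), \tag{22}$$
where $C_2$ is computable from $\mathcal T$ alone.

Fix $(X,h)$. Let $\psi^*_c$ be $\psi_c$ with each $D_{cb}(S)$ replaced by $1[\pi(c,b)\in S]$. Call $c$ *regular* if all its ports point to balanced cells and
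$$\Pr_S\{|\partial_c\Phi(S)-\psi_c^*(S)|\ge1/8\}<6^{-2d-2}.$$
By Markov's inequality, the expected fraction of irregular cells is at most $(\bar r+1)\sigma+6^{2d+2}(\zeta+\varepsilon)$.

Let $c\ne c'$ be regular. Forcing one element into or out of $S$ multiplies probabilities by at most six. Since $\partial_{c'}\partial_c\Phi=\partial_c\partial_{c'}\Phi$, we have
$$|\partial_{c'}\psi_c^*-\partial_c\psi^*_{c'}|<1/2$$
except with probability at most $24\cdot6^{-2d-2}<6^{-2d}$. The difference is an integer that depends on at most $2d$ coordinates of $S$. Each pattern of these coordinates has probability at least $6^{-2d}$. Hence the difference vanishes identically.

Compare the two sides as polynomials in the indicators of $S$. Their constant terms show that $c$ points to $c'$ if and only if $c'$ points to $c$. Their linear terms show that, if a face of $c$ points to $\{c',c''\}$, then $c'$ points to $c''$.

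Join two regular cells when they point to each other. This gives a labeled graph on all $n$ cells, with degrees at most $d$. A regular cell that points only to regular cells is satisfied. The number of ports that point to irregular cells is at most $\bar r$ times the number of those cells, plus $\sum_c|u_c-r_c|$. By Lemma B.2, at least $\gamma n$ cells are unsatisfied. Taking expectations proves (22).

*Step 7: Integration.* Put $C_1=d(\bar r+1)+1$ and $\eta=c_0\gamma/(18C_2)$. Choose a rational $t_0\in(0,1/6)$ with $d^2t_0^2\le\eta$, and put $C_0=C_1(1-3t_0)$. By (19) and (20), we can choose $\mu$ so large that
$$C_1(\varepsilon+\sigma)\le3C_1\chi+\mu\xi+o(1),$$
and so large that every $g_\tau$ is positive.

Differentiating the product law of $S$ gives $\frac{d}{dt}\mathbb E\Phi(S)=\sum_c\mathbb E\,\partial_c\Phi(S)$. For $t\ge t_0$, (15) and (21) therefore yield
$$\frac1n\frac d{dt}\mathbb E\Phi(S)\le\Psi(t)+3C_1\chi-c_0(\varepsilon+\sigma+\zeta)+o(1).$$
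For $t<t_0$, use $D_{cb}D_{cb'}\le D_{cb}$. Then (15) and (18) bound the same derivative by $\Psi(t)+d^2t+o(1)$.

The function $\mathbb E\Phi(S)$ is zero at $t=0$, and it equals $\operatorname{def}(O_S)$ at $t=1/3$. Integrate, using (22) on $[1/6,1/3]$, and apply (13). This gives
$$\frac1n\operatorname{def}(\hat E)\le\int_0^{1/3}\Psi(t)\,dt+C_0\chi-3\eta+\eta+o(1).$$
Choose $m$ so large that the last term is at most $\eta$ and that $g_\tau\le m/3$ for all $\tau$. The right side is then at most $\frac1n\sum_cg_c$, which proves (7). ∎

## Appendix E: Proofs of Theorem 4.1(b) and Corollary 4.3

We use Marton's coupling inequality [20]. If a law on $k$ letters has divergence at most $k\beta$ bits from a product law, the two can be coupled so that the expected fraction of differing letters is at most $\sqrt\beta$. By concavity, the same holds for conditional laws with average divergence at most $k\beta$.

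We also use the following consequence of Fano's inequality. Suppose that two sequences of $k$ letters, over an alphabet of size $s$, differ in an expected fraction at most $z\le1/2$ of places. Then their entropies, given any common variable, differ by at most $k(h_2(z)+z\log s)$. Here $h_2$ is the binary entropy function.

*Proof of Theorem 4.1(b):* Fix a code from a reliable sequence, and put $\Lambda=I(A^N;J,E^N)$. Fano's inequality gives $H(A^N|J,B^N)\le N\rho+o(N)$. Since $J-(A^N,B^N)-E^N$,
$$\begin{aligned}
H(A^N|J,E^N)&\le H(A^N,B^N|J)-NI(A,B;E)+I(J;E^N)\\
&\le H(B^N|J)+N\rho-NI(A,B;E)+I(J;E^N)+o(N).
\end{aligned}$$
By (2), this becomes
$$\Lambda\ge N(\delta-\rho)-[I(J;E^N)-I(J;B^N)]-o(N). \tag{23}$$

We now bound the bracket. Below, $o(q)$ denotes a quantity whose ratio to $q$ tends to zero at a computable rate, uniformly in the code and in $N$.

There are $n_0=N|\mathcal T|$ blocks. Block $j$ has view $\hat E_j$ of length $\ell_j$, and hashed view $\tilde E_j$ of length $s_j=[\ell_j-\Theta_j]^+$. Let $X$ denote all contents, $\Sigma$ all panel states, and $\mathsf H$ all hashing matrices. The pair $(J,X)$ is independent of $(\Sigma,\mathsf H)$.

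Let $\mathcal G$ be a set of blocks that minimizes
$$-\log p(\hat E_{\mathcal G}|J,\Sigma)+\sum_{j\notin\mathcal G}s_j,$$
and let $\Upsilon$ be the minimum. Here the mass function is the one for a fixed set, evaluated at the realized values. Thus $\mathcal G$ is a function of $(J,X,\Sigma)$.

Two different views of block $j$ have the same hash with probability at most $2^{-s_j}$, independently across blocks. Group the possible views by the set of blocks on which they agree with the realized one. This gives
$$\mathbb E\big[p(\tilde E|J,\Sigma,\mathsf H)\,\big|\,J,X,\Sigma\big]\le2^{n_0-\Upsilon}.$$
Put $W=(J,\mathcal G)$. By Jensen's and Gibbs' inequalities,
$$\begin{aligned}
H(\tilde E|J,\Sigma,\mathsf H)&\ge\mathbb E\Upsilon-n_0\\
&\ge H(\hat E_{\mathcal G}|W,\Sigma)+\mathbb E\sum_{j\notin\mathcal G}s_j-n_0\\
&\ge H(\mathcal G,\hat E_{\mathcal G},\tilde E|J,\Sigma,\mathsf H)-2n_0 .
\end{aligned}\tag{24}$$
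The last line shows that $H(\mathcal G,\hat E_{\mathcal G}|J,E^N)\le2n_0$. Since $V$ is part of $A^N$ and $K$ is part of $B^N$, we obtain
$$\mathbb E|V_{\mathcal G}|-H(V_{\mathcal G}|W,\Sigma,\hat E_{\mathcal G})\le\Lambda+2n_0, \tag{25}$$
$$\mathbb E|K_{\mathcal G}|-H(K_{\mathcal G}|W)\le I(J;B^N)+n_0. \tag{26}$$

The hashed views are uniform, so $I(J;E^N)=\mathbb E\sum_js_j-H(\tilde E|J,\Sigma,\mathsf H)$. Each $\ell_j$ is a sum of $q$ independent bounded variables. Its mean is at least $\Theta_j$, because $g_\tau\le m/3$. Hence $\mathbb E[\Theta_j-\ell_j]^+=O(\sqrt q)$. The second line of (24) now gives
$$I(J;E^N)\le\mathbb E|\hat E_{\mathcal G}|-H(\hat E_{\mathcal G}|W,\Sigma)-\mathbb E\sum_{j\in\mathcal G}\Theta_j+N\,o(q). \tag{27}$$

To apply Lemma C.1, we must remove the dependence of $W$ on the states. We have $I(W,X;\Sigma)\le H(\mathcal G)\le n_0$, while $\Sigma$ has $qn_0$ independent letters. We can therefore couple $\Sigma$ to a copy $\Sigma'$ that is independent of $(W,X)$ and differs from $\Sigma$ in an expected fraction at most $q^{-1/2}$ of the panels.

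Replace $\Sigma$ by $\Sigma'$ and recompute the views. Each conditional entropy in (25) and (27) is a difference of two entropies, given $W$, of sequences with one letter per panel. The alphabets of these letters do not depend on $q$. These entropies, and the expected lengths, therefore change by $N\,o(q)$.

For each value of $W$, apply (7) to the panels in $\mathcal G$, with the conditional law of their contents and the states $\Sigma'$. Average over $W$ and use (25)–(27). This gives
$$I(J;E^N)-I(J;B^N)\le C\Lambda+N\,o(q).$$
Together with (23), it follows that
$$(1+C)\liminf\frac\Lambda N\ge\delta-\rho-o(q)\ge\epsilon\delta-o(q).$$
By (8), $\delta$ grows linearly in $q$, whereas $C$ does not depend on $q$. We can therefore compute a $q$ for which every $\Theta_\tau$ is an integer, $\delta>0$, and the right side is at least $(1+C)/\epsilon$. This choice does not require knowing whether $\mathcal M$ halts. ∎

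*Proof of Corollary 4.3:* The cipher of part (a) has rate $H(A)=H(A|B)$, so only part (b) needs proof. Let $K_0$ be the additional key. At rate $H(A|B)$, Fano's inequality gives
$$I(J,K_0;E^N|A^N,B^N)\le H(J)-I(J;A^N|B^N,K_0)=o(N).$$
Let $\bar E^N$ be a fresh output of the channel $p(e|a,b)$, conditionally independent of $(J,K_0)$ given $(A^N,B^N)$. It can be coupled to $E^N$ with $o(N)$ expected disagreements. Hence
$$H(A^N|J,E^N)=H(A^N|J,\bar E^N)+o(N).$$
The right side is the equivocation of the randomized encoder $p(j|a^N,b^N,k_0)$. This encoder does not use Eve's sequence, and it has the same error probability. Theorem 4.1(b) applies to it. ∎

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] V. Prabhakaran and K. Ramchandran, "On secure distributed source coding," *Proc. IEEE Inf. Theory Workshop*, 2007.

[3] D. Gündüz, E. Erkip and H. V. Poor, "Secure lossless compression with side information," arXiv:0803.1195.

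[4] D. Gündüz, E. Erkip and H. V. Poor, "Lossless compression with security constraints," arXiv:0805.2995.

[5] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," arXiv:1105.1658.

[6] R. Tandon, S. Ulukus and K. Ramchandran, "Secure source coding with a helper," arXiv:0910.5759.

[7] Y. Oohama and B. Santoso, "Information theoretic security for side-channel attacks to the Shannon cipher system," arXiv:1801.02563.

[8] Y.-K. Chia and K. Kittichokechai, "On secure source coding with side information at the encoder," arXiv:1307.0974.

[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[10] "The uncomputability of quantum capacity," arXiv:2612.19998.

[11] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

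[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[13] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[14] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[15] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[16] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[17] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, 2008.

[18] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[19] J. Jendrej, K. Oleszkiewicz and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory of Computing*, 2015.

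[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.
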